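# The Price of Corruption-Robustness in Contextual Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a hypothesis class that is easy for noiseless contextual search must remain easy under adversarial corruptions. Let $T$ be the horizon, $C$ the total absolute corruption, and $R\ge1$ a bound on the noiseless minimax regret for the symmetric loss. For every class, we give a deterministic algorithm with regret $O(C+R\log^2T)$. Our main result is that the factor $\log^2T$ is necessary. We construct a class whose noiseless regret is at most $4$ over every horizon, but for which any deterministic guarantee of the form $O(C)+B$ requires $B=\Omega(\log^2T)$. On the same class, any fixed positive corruption budget lets an oblivious adversary force regret $\Omega((\log T/\log\log T)^2)$ on every randomized learner. In contrast, noiseless bounds that grow polynomially in $T$ can always be made robust at the cost of a constant factor.

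## 1 Introduction

In contextual search, a learner repeatedly sees a context $x_t$, guesses the value $h^\star(x_t)$ of a hidden function, and is told only whether the guess was too high. Paes Leme, Podimata and Schneider (2022) studied linear functions in $d$ dimensions whose values are perturbed by an adversary, by a total amount $C$. Their density-based algorithm has regret $O(C+d\log T)$ for the symmetric loss.

This bound pays for robustness twice. The term $C$ is unavoidable. The second payment is a dependence on $T$, which noiseless algorithms do not have (Liu et al., 2021). For linear functions it has since been removed (Cai et al., 2026; Sakaue, 2026). For binary classification it never arises: a mistake bound $R$ can always be converted into a bound $O(R+C)$ under $C$ flipped labels (Cesa-Bianchi et al., 1996; Auer and Long, 1999). This suggests the following question.

*If a class has noiseless regret $R$ in contextual search, must it have regret $O(R+C)$ under corruptions? If not, how large can the overhead be?*

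We show that the answer is no, and we determine the worst-case overhead.

1. Every class has a deterministic algorithm with regret $O(C+R\log^2T)$. The algorithm does not know $C$.
2. The factor $\log^2T$ is optimal for deterministic learners. It is also optimal for randomized learners if the adversary sees the current query.
3. For randomized learners facing an oblivious adversary, the factor is optimal up to $(\log\log T)^2$, even when the total corruption tends to zero.

| Class | Noiseless regret | Regret with corruptions |
|---|---|---|
| Linear, unit ball | $O(\sqrt d)$ (Cosson et al., 2026) | $O(C+\sqrt d)$ (from Sakaue, 2026) |
| Any class | $O(T^\gamma)$, fixed $\gamma>0$ | $O(C+T^\gamma)$ (Corollary 3.4) |
| Any class | $R$ | $O(C+R\log^2T)$ (Corollary 3.4) |
| $\mathcal H^\star$, deterministic learners | $\le4$ | $O(C)+o(\log^2T)$ is impossible (Theorem 4.1) |
| $\mathcal H^\star$, all learners | $\le4$ | $(\log T)^{2-o(1)}$ for every fixed $C>0$ (Theorem 5.1) |

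*Table 1: Symmetric loss with and without corruptions.*

### 1.1 Overview of Results and Techniques

In Section 3 we run the $\varepsilon$-window median of Paes Leme et al. (2022) at all scales simultaneously, with one query serving every scale. The weights live on experts derived from the class, whose number is controlled by the noiseless regret. One logarithm in the bound counts scales. The other is the cost of locating the large errors, since the learner never observes its loss.

In Section 4 we show that both logarithms must be paid together. Our class has $\Theta(\log T)$ stages, one per scale. Without noise, a stage costs at most $1$. Cheap false alarms raise this cost to $\Omega(\log T)$.

The difficulty is to stop a noiseless adversary from charging the learner for all the stages. We arrange that the positions of the nonzero values in one stage encode their positions in the later stages. A noiseless learner sees one such position at each mistake, so it soon decodes the rest. A corrupted learner cannot tell these positions from the false alarms.

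In Section 5 we treat adversaries that cannot see the query. There we encode the later stages by deleting a small fraction of the nonzero values, which the adversary can cheaply restore.

### 1.2 Related Work

**Contextual Search.** Liu et al. (2021) studied general classes, bounding the noiseless regret by a covering dimension. Krishnamurthy et al. (2023) introduced corruptions for linear functions. Mao et al. (2018) and Zuo (2024) studied Lipschitz functions without and with corruptions. The robust bounds that we know of use the geometry of a specific class. We are not aware of an earlier comparison between noiseless and corrupted regret for arbitrary classes, or of an unbounded gap between them.

**Online Learning with Full Feedback.** Realizable regression with observed labels is studied by Daskalakis and Golowich (2022), Attias et al. (2023) and Doron-Arad et al. (2026). Our experts are a variant of those of Ben-David et al. (2009) and Rakhlin et al. (2015).

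**Other Sources of Ideas.** Potentials at several scales appear in Liu et al. (2021). A multiscale vote was proposed in a since-withdrawn preprint of Dewasurendra (2026), as described in arXiv:2612.23967. The code in Section 4 is a form of priority encoding (Albanese et al., 1996), and the deletion sets in Section 5 form a standard random disperser.

## 2 Model & Preliminaries

### 2.1 Setting

**Protocol.** The learner knows a nonempty class $\mathcal H$ of functions $\mathcal X\to[0,1]$ and a horizon $T\ge2$. The adversary fixes $h^\star\in\mathcal H$. Round $t$ proceeds as follows.

1. The adversary reveals $x_t\in\mathcal X$.
2. The learner queries $y_t\in[0,1]$.
3. The target is $y_t^\star=h^\star(x_t)+z_t$, for a hidden corruption $z_t\in[-1,1]$.
4. The learner observes $\sigma_t=+1$ if $y^\star_t\ge y_t$, and $\sigma_t=-1$ otherwise.

We write
$$\mathsf{Regret}=\sum_t|y_t-y_t^\star|,\qquad C=\sum_t|z_t|.$$
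The quantity $C$ is called $C_1$ by Paes Leme et al. (2022).

An *oblivious* adversary fixes all $x_t$ and $z_t$ in advance. A *strong* adversary is adaptive and may choose $z_t$ after seeing $y_t$. The adversary of Paes Leme et al. (2022) lies between the two. Against a deterministic learner, all three are equivalent.

Let $R_n=R_n(\mathcal H)$ be the minimax expected regret over $n$ rounds when $z_t\equiv0$, the learner is randomized and the adversary is oblivious. This choice makes $R_n$ as small as possible, and hence strengthens our upper bound. Note that $R_n$ is nondecreasing and $R_n\le n$.

### 2.2 Sequential Fat-Shattering

A tree of depth $n$ assigns a context $x_t(b)$ and a number $s_t(b)$ to each $t\in[n]$ and $b\in\{\pm1\}^n$, both depending only on $b_{<t}$. A class $V$ *$\varepsilon$-shatters* the tree if for every $b$ there is $h_b\in V$ with
$$b_t\big(h_b(x_t(b))-s_t(b)\big)\ge\varepsilon\quad\text{for all }t.$$
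Let $\mathsf{fat}_\varepsilon(V)$ be the supremum of the depths of such trees, with $\mathsf{fat}_\varepsilon(\emptyset)=-1$.

### 2.3 Two-Valued Classes

A class is *two-valued* if each context has a weight $w(x)>0$ and every hypothesis satisfies $h(x)\in\{0,w(x)\}$. We call $x$ *positive* for $h$ if $h(x)=w(x)$. A *guessing rule* deterministically guesses whether each context is positive and then sees the true answer. Its *cost* is the worst-case total weight of its mistakes, over all hypotheses and all sequences.

**Lemma 2.1.** *Consider two-valued classes on disjoint context sets, with weights at most $1/64$, each having a guessing rule of cost at most $7/2$. Extend each hypothesis by zero outside its own context set. The union of the classes has a deterministic contextual search algorithm with noiseless regret at most $4$ over every horizon.*

**Proof.** Guess zero until the first positive context, which identifies the component containing $h^\star$. Afterwards, use that component's rule on its contexts and guess zero elsewhere. The cost is at most $7/2+1/64$.

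To guess zero in round $t$, query $2^{-t}w(x_t)$. To guess positive, query $w(x_t)$. Either query reveals $h^\star(x_t)$. A mistake loses at most $w(x_t)$, and the correct guesses lose at most $1/64$ in total. ∎

Our hard class $\mathcal H^\star$ is the union of the classes $\mathcal F_k$ of Section 4 and $\mathcal G_k$ of Section 5, over all $k$ above an absolute constant. By Lemmas 2.1, 4.3 and 5.3, its noiseless regret is at most $4$.

## 3 An $O(C+R\log^2T)$ Algorithm for Every Class

**Theorem 3.1 (Regret of the Multiscale Window Median).** *For every class and every strong adversary, Algorithm 1 satisfies*
$$\mathsf{Regret}\le25\,C+O\Big(1+\sum_{i=0}^{\lfloor\log_2T\rfloor}(i+1)\,R_{\lfloor T/2^i\rfloor}\Big).$$

We first bound the fat-shattering dimension by the noiseless regret. Following a random path of a shattered tree is not enough, because one comparison may reveal the next branch. We therefore present only half of the levels.

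**Lemma 3.2.** *If $1\le f\le\mathsf{fat}_\varepsilon(\mathcal H)$ is an integer, then $f\varepsilon\le30R_f$.*

**Proof.** If $f=1$, two hypotheses differ by at least $2\varepsilon$ at some context, so $R_1\ge\varepsilon$. Otherwise let $m=\lfloor f/2\rfloor\ge f/3$ and take a shattered tree of depth $2m$.

Draw a uniform path $b$ and independent uniform indices $I_i\in\{2i-1,2i\}$. Set $h^\star=h_b$ and present $x_{I_i}(b)$ in round $i\in[m]$. Fix the learner's randomness. For $t\in\{2i-1,2i\}$, let
$$e_t=H(b_t\mid b_{<t},I_{<i},\sigma_{<i}),$$
where entropy is measured in bits. The feedback consists of $m$ bits, so
$$\sum_te_t\ge H(b\mid I,\sigma)\ge2m-m=m.$$

The index $I_i$ is independent of $(b,I_{<i},\sigma_{<i})$. Given $I_i=t$, the sign of $y_i-s_t(b)$ is a guess of $b_t$ that depends only on $(b_{<t},I_{<i},\sigma_{<i})$. Let $p_t$ be its error probability. Fano's inequality gives $H_2(p_t)\ge e_t$, where $H_2$ is the binary entropy.

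By concavity, the average $\bar p$ of the $p_t$ satisfies $H_2(\bar p)\ge1/2$, so $\bar p\ge1/10$. Each wrong guess loses at least $\varepsilon$. Hence $R_f\ge R_m\ge m\varepsilon/10$. ∎

An *expert* maps the contexts seen so far to a prediction in $[0,1]$ or to an abstention.

**Lemma 3.3.** *Let $f=\min\{\mathsf{fat}_\varepsilon(\mathcal H),T\}$. There is a family of at most $(2eT/f)^f$ experts (one if $f=0$) with the following property. For every $h\in\mathcal H$ and every $x_1,\dots,x_T$, some expert abstains at most $f$ times and predicts within $2\varepsilon$ of $h(x_t)$ in all other rounds.*

**Proof.** If $f=T$, use the expert that always abstains. Otherwise, for a nonempty $V\subseteq\mathcal H$ and a context $x$, define
$$s^\star=\sup\big\{s:\mathsf{fat}_\varepsilon(\{h\in V:h(x)\ge s\})=\mathsf{fat}_\varepsilon(V)\big\},\qquad a=\max\{s^\star-\varepsilon,0\}.$$
Let $V^+=\{h\in V:h(x)\ge a+2\varepsilon\}$ and $V^-=\{h\in V:h(x)\le a-2\varepsilon\}$.

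Both sets have smaller dimension than $V$. For $V^+$, this holds because $a+2\varepsilon>s^\star$. If $V^-$ had full dimension, it would be nonempty, so $a=s^\star-\varepsilon$. The set $\{h\in V:h(x)\ge a\}$ would also have full dimension. Joining their two trees under the root $(x,a-\varepsilon)$ would give a deeper tree shattered by $V$, a contradiction.

Create one expert for each string in $\{-,0,+\}^T$ with at most $f$ nonzero entries. There are at most $\sum_{i\le f}\binom Ti2^i\le(2eT/f)^f$ such strings. The expert starts with $V=\mathcal H$. At an entry $0$ it predicts $a$. At an entry $\pm$ it abstains and replaces $V$ by $V^\pm$. If $V$ becomes empty, it abstains from then on.

Given $h$, choose the entry $\pm$ exactly when $h\in V^\pm$. Then $h$ stays in $V$ and each nonzero entry lowers the dimension, so there are at most $f$ such entries. ∎

For $j=1,\dots,J=\lceil\log_2T\rceil$, let $\varepsilon_j=2^{-j}$. Let $f_j$ and $\mathcal E_j$ be the number and the family given by Lemma 3.3 at scale $\varepsilon_j$. Define the continuous window function
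$$\psi_j(s)=\mathsf{sign}(s)\cdot\min\{1,(|s|/\varepsilon_j-3)_+\}.$$

> **Algorithm 1: Multiscale Window Median**
>
> Give each $e\in\mathcal E_j$ the initial mass $\mu_1(e)=2^{-j}/|\mathcal E_j|$. In round $t$:
>
> 1. For $e\in\mathcal E_j$, set $\phi_e(y)=\psi_j(a-y)$ if $e$ predicts $a$, and $\phi_e\equiv0$ if it abstains.
> 2. Query $y_t\in[0,1]$ such that $\sum_j\sum_{e\in\mathcal E_j}\mu_t(e)\phi_e(y_t)=0$.
> 3. Update $\mu_{t+1}(e)=\mu_t(e)\big(1+\tfrac12\sigma_t\phi_e(y_t)\big)$.

The sum in Step 2 is continuous in $y$, nonnegative at $0$ and nonpositive at $1$, so the query exists. The update preserves the total mass, which is at most $1$.

**Proof of Theorem 3.1.** Let $r_t=\sigma_t(h^\star(x_t)-y_t)$. The loss in round $t$ equals $r_t+\sigma_tz_t$. It is therefore at most $r_t+|z_t|$, and $r_t\ge-|z_t|$. Define
$$G_j=\#\{t:r_t\ge6\varepsilon_j\},\qquad B_j=\#\{t:|z_t|>\varepsilon_j\}.$$

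Consider the expert in $\mathcal E_j$ that Lemma 3.3 provides for $h^\star$ and the realized contexts. In each round, its mass is multiplied by:

- at least $1/2$, always;
- at least $1$, if $|z_t|\le\varepsilon_j$;
- exactly $3/2$, if $r_t\ge6\varepsilon_j$ and it does not abstain.

Its final mass is at most $1$, so $2^{-j}|\mathcal E_j|^{-1}(3/2)^{G_j-f_j}2^{-B_j}\le1$. This gives
$$G_j\le f_j+2\big(j+\log_2|\mathcal E_j|+B_j\big).$$
Every $r\le1$ satisfies $r\le6\varepsilon_J+6\sum_j\varepsilon_j\mathbf 1\{r\ge6\varepsilon_j\}$. Also, $\sum_j\varepsilon_jB_j\le2C$. Hence
$$\mathsf{Regret}\le25\,C+30+6\sum_j\varepsilon_j\big(f_j+2\log_2|\mathcal E_j|\big).$$

Scales with $f_j=0$ contribute nothing to the sum. Group the others by the integer $i$ for which $T/2^{i+1}<f_j\le T/2^i$. In group $i$, we have $\log_2|\mathcal E_j|\le(i+4)f_j$, and Lemma 3.2 gives
$$\varepsilon_j\le60\cdot2^iR_{\lfloor T/2^i\rfloor}/T.$$
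The scales are geometric, so the sum of $\varepsilon_jf_j$ over the group is at most $120R_{\lfloor T/2^i\rfloor}$. Summing over $i$ finishes the proof. ∎

### 3.1 Implication: Polynomial Rates Are Always Robust

**Corollary 3.4.**

*(a) If $R_T\le R$ with $1\le R\le T$, then Algorithm 1 has regret $O(C+R\log^2(2T/R))$.*

*(b) If $R_n\le Bn^\gamma$ for all $n\le T$, with $B\ge1$ and $\gamma\in(0,1]$, then it has regret $O(C+BT^\gamma/\gamma^2)$.*

**Proof.** For (a), substitute $R_n\le\min\{n,R\}$ in Theorem 3.1. For (b), use $\sum_{i\ge0}(i+1)2^{-i\gamma}=(1-2^{-\gamma})^{-2}$. ∎

## 4 A Matching Lower Bound

**Theorem 4.1 (The Factor $\log^2T$ Is Necessary).** *There is an absolute constant $c>0$ such that the following holds for all large $T$ and all $1\le A\le T^{1/12}$. For every randomized learner, there are $h^\star\in\mathcal H^\star$ and a strong adversary with*
$$\mathbb E[\mathsf{Regret}-A\cdot C]\ge c\,\frac{\log^2T}{\log(A+1)}.$$
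*If the learner is deterministic, the adversary can be taken oblivious.*

### 4.1 First Attempt: A Single Spike

We begin with intuition. Consider the functions on $[q]$ that equal $1$ at one position, the *spike*, and $0$ elsewhere. Without noise, the learner queries just above zero and loses $1$ only once.

Now let the adversary sweep through the positions, answering $+1$ on a random fraction $1/(A+1)$ of them. It then repeats the sweep on the survivors. The learner's loss on the other positions pays for $A$ times the cost of the lies. Some position survives about $\log q/\log(A+1)$ sweeps and can serve as the spike.

This yields one logarithm. Taking independent copies does not yield the second, since it also multiplies the noiseless regret. We must make the copies dependent in a way that only a noiseless learner can use.

### 4.2 The Class $\mathcal F_k$

Let $q=2^{4k}-1$. There are $k$ *stages*. Stage $j$ has $n_j=64^{k+1-j}$ *cells*, and each cell has $q$ positions. A *spike vector* is $v=(v_1,\dots,v_k)$ with $v_j\in\{0,\dots,q\}^{n_j}$. The entry $v_{j,g}$ is the position of the spike in cell $g$ of stage $j$, with $0$ meaning no spike.

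**Lemma 4.2.** *For large $k$, there are maps $E_1,\dots,E_k$, where $E_j$ sends each suffix $v_{>j}$ to a word of length $n_j$ over the alphabet $\{0,1\}^k$, with the following property. If $j<J$ and $v_{\ge J}\ne v'_{\ge J}$, then $E_j(v_{>j})$ and $E_j(v'_{>j})$ agree in at most $(2^{j-J}+1/k)\,n_j$ coordinates.*

The proof uses random codes and appears in the Appendix.

A *table* is a map $\{0,1\}^k\to\{0,\dots,q\}$ that is either identically zero or an injection into $[q]$. A hypothesis $h_\Lambda\in\mathcal F_k$ is specified by one table $\Lambda_{j,g}$ for every cell. Its spike vector is defined backwards, for $j=k,\dots,1$, by
$$v_{j,g}=\Lambda_{j,g}\big(E_j(v_{>j})_g\big).\tag{1}$$
A context is a tuple $(j,P,g,p)$, where $P$ is a choice of tables for all stages before $j$, $g\in[n_j]$ and $p\in[q]$. We set
$$h_\Lambda(j,P,g,p)=\frac1{n_j}\,\mathbf 1\{P=\Lambda_{<j}\text{ and }p=v_{j,g}\}.$$
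In each stage, the positive contexts of a hypothesis have total weight at most $1$.

**Lemma 4.3.** *The class $\mathcal F_k$ has a guessing rule of cost at most $7/2$.*

**Proof.** We first show that if $h_\Lambda$ and $h_{\Lambda'}$ have different spike vectors $v\ne v'$, then their common positive contexts have total weight at most $3$.

Let $J$ be the last stage containing a common positive context. Then $\Lambda_{<J}=\Lambda'_{<J}$. If $v_{\ge J}=v'_{\ge J}$, recursion (1) would give $v=v'$. So $v_{\ge J}\ne v'_{\ge J}$.

Suppose that cell $g$ of a stage $j<J$ contains a common positive context. Its shared table is then injective, so $E_j(v_{>j})_g=E_j(v'_{>j})_g$. By Lemma 4.2, the total common weight is at most
$$1+\sum_{j<J}(2^{j-J}+1/k)\le3.$$

The rule guesses positive only when the context is positive for every hypothesis consistent with the past. Its mistakes are therefore distinct positive contexts of $h^\star$. Once their weight exceeds $3$, all consistent hypotheses share the spike vector of $h^\star$.

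After that, a mistake in stage $j$ reveals $\Lambda_{<j}$, and so determines $h^\star$ on all of stage $j$. The cost is at most $3+1/64+\sum_j1/n_j<7/2$. ∎

### 4.3 The Adversary

**Proof of Theorem 4.1.** Let $k=\lfloor(\log_2T)/11\rfloor$ and $\lambda=\lfloor k/\log_2(A+1)\rfloor$. For large $T$, we have $1\le\lambda\le k$.

*The target.* Independently for each cell, draw sets $[q]=S_0\supseteq S_1\supseteq\dots\supseteq S_\lambda$ as follows. Each element of $S_{i-1}$ tosses an independent coin that equals $1$ with probability $1/(A+1)$. The set $S_i$ consists of the elements whose coin is $1$.

If $|S_\lambda|\ge2^k$, the cell's table enumerates the $2^k$ smallest elements of $S_\lambda$. Otherwise its table is zero. Let $h^\star=h_\Lambda$ for these tables.

The size $|S_\lambda|$ is binomial with mean at least $q2^{-k}\ge2^{k+3}$. By Chebyshev's inequality, each cell has a spike with probability at least $1/2$. Any spike lies in $S_\lambda$, so all its coins equal $1$.

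*The play.* Visit the stages in increasing order, and the cells of each stage in order. In cell $(j,g)$, make $\lambda$ sweeps. Sweep $i$ presents $(j,\Lambda_{<j},g,p)$ for each $p\in S_{i-1}$ in increasing order. This takes at most $kq\sum_jn_j\le2^{11k}\le T$ rounds. Any remaining rounds are uncorrupted and can only add regret.

Let $w_t$ be the weight of $x_t$. Let $c_t$ be the coin that decides whether the position presented in round $t$ survives the current sweep. The adversary sets
$$z_t=\begin{cases}y_t&\text{if }c_t=1,\ h^\star(x_t)=0\text{ and }y_t\le w_t,\\0&\text{otherwise.}\end{cases}$$

The feedback is $+1$ if $y_t=0$ and $-1$ if $y_t>w_t$. For $0<y_t\le w_t$, it is $+1$ exactly when $c_t=1$. Thus the feedback is a function of the query, the weight and the current coin. Each context is a function of the coins of earlier rounds. Consequently, conditional on the learner's history and on $y_t$, the coin $c_t$ still equals $1$ with probability $1/(A+1)$.

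*The accounting.* Let $\bar y_t=\min\{y_t,w_t\}$. There are three cases.

- If $c_t=0$, there is no corruption and the loss is at least $\bar y_t$.
- If $c_t=1$ and $h^\star(x_t)=0$, then $|z_t|\le\bar y_t$.
- If $h^\star(x_t)=w_t$, then $c_t=1$, there is no corruption, and the loss is at least $w_t-\bar y_t$.

Since $A\ge1$, in all cases
$$|y_t-y_t^\star|-A|z_t|\ \ge\ h^\star(x_t)+\bar y_t\big(1-(A+1)c_t\big).$$
The last term has mean zero. Each spike is presented $\lambda$ times, so
$$\mathbb E[\mathsf{Regret}-A\cdot C]\ge\sum_{j=1}^k\frac{n_j}2\cdot\frac\lambda{n_j}=\frac{k\lambda}2\ge\frac{k^2}{4\log_2(A+1)}.$$
By averaging, some fixed outcome of the coins achieves this bound. A deterministic learner can be simulated in advance, which makes the adversary oblivious. ∎

The overhead is multiplicative in the noiseless regret.

**Corollary 4.4.** *For every integer $m\ge1$, there is a class with noiseless regret at most $4m$ such that, for fixed $A\ge1$ and large $T/m$, a strong adversary forces $\mathbb E[\mathsf{Regret}-A\cdot C]=\Omega(m\log^2(T/m))$.*

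**Proof.** Take $m$ disjoint copies of the context set of $\mathcal H^\star$, and let a hypothesis choose one member of $\mathcal H^\star$ on each copy. Without noise, run a separate learner on each copy. For the lower bound, run the random construction above independently on each copy, for $\lfloor T/m\rfloor$ rounds. The construction does not depend on the learner, so its bound holds conditionally on the earlier copies. The $m$ bounds add. ∎

This matches Corollary 3.4(a) up to a constant factor.

## 5 Randomized Learners and Vanishing Corruption

The previous adversary matches each lie to the current query. We now remove this ability.

**Theorem 5.1 (Any Positive Budget Suffices).** *For all large $T$ and every randomized learner, there are $h^\star\in\mathcal H^\star$ and an oblivious adversary with*
$$C=O\Big(\frac{\log\log T}{\log T}\Big)\qquad\text{and}\qquad\mathbb E[\mathsf{Regret}]=\Omega\Big(\Big(\frac{\log T}{\log\log T}\Big)^2\Big).$$

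### 5.1 The Class $\mathcal G_k$

We keep the stages, cells and spike vectors, with new parameters
$$\alpha=k^{-3},\qquad K=2k^5,\qquad q=K^k,\qquad n_j=k^{9(k+1-j)},\qquad\ell=4k^6.$$
For large $k$, the number of suffixes $v_{\ge j}$ is at most
$$(q+1)^{2n_j}\le2^{k^2n_j}.\tag{2}$$

**Lemma 5.2.** *For large $k$ and each $j$, there are sets $D_j(v_{>j})\subseteq[n_j]$, each of size at most $2\alpha n_j$, with the following property. Every set of $\alpha n_j$ cells is disjoint from $D_j(v_{>j})$ for fewer than $\ell$ suffixes $v_{>j}$.*

The proof appears in the Appendix. We call the cells in $D_j(v_{>j})$ *deleted*.

The hypotheses of $\mathcal G_k$ are indexed by spike vectors. In a context $(j,P,g,p)$, the entry $P$ is now a possible value of $v_{<j}$. We set
$$h_v(j,P,g,p)=\frac1{n_j}\,\mathbf 1\{P=v_{<j},\ p=v_{j,g},\ g\notin D_j(v_{>j})\}.$$

**Lemma 5.3.** *For large $k$, the class $\mathcal G_k$ has a guessing rule of cost at most $2$.*

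**Proof.** Let $V$ be the set of spike vectors consistent with the past. Let $J$ be the largest stage in which a positive context has been seen, with $J=0$ initially. At a context of stage $j$, the rule follows the majority of $V$ if $|V|\le\ell$, if $j<J$, or if $V$ is unanimous. Otherwise it guesses zero. Each mistake of the majority at least halves $V$. We distinguish three kinds of mistakes.

*Mistakes with $|V|\le\ell$.* There are at most $\log_2\ell$ of these, each of weight at most $k^{-9}$.

*Mistakes with $j<J$.* For a given value of $J$, the prefix $v_{<J}$ is known. By (2), there are at most $k^2n_J$ such mistakes, each of weight at most $1/n_{J-1}$. Over all values of $J$, their weight is at most $k\cdot k^{-7}$.

*All other mistakes.* These occur at previously unseen positive contexts with $j\ge J$. Their stages are therefore nondecreasing, and those in a single stage occupy distinct cells.

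If every stage $j$ has fewer than $\alpha n_j$ of them, their weight is at most $k\alpha$. Otherwise, let $j$ be the first stage with at least $\alpha n_j$ of them. Earlier stages contribute at most $k\alpha$, and stage $j$ contributes at most $1$.

The cells of these mistakes are not deleted, so Lemma 5.2 leaves fewer than $\ell$ candidates for $v_{>j}$. The first mistake of this kind in a later stage reveals $v_{\le j}$. After it, $|V|\le\ell$, and no more mistakes of this kind occur. Their total weight is thus at most $k\alpha+1+k^{-9}$.

The three bounds sum to $1+o(1)$. ∎

### 5.2 The Adversary

**Proof of Theorem 5.1.** Let $k$ be the largest integer with $k^{15k}\le T$, so that $k=\Theta(\log T/\log\log T)$.

*The target.* Independently for each cell, draw a tournament on the complete $K$-ary tree of height $k$ with leaves $[q]$. Every internal node independently picks a uniform child. The *winner* of a node is the leaf reached by following the picks, and the *champion* is the winner of the root.

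Independently, call the cell *active* with probability $1/2$. Let $v_{j,g}$ be the champion if the cell is active, and $0$ otherwise. Set $h^\star=h_v$.

*The play.* Visit the stages and cells in order. In cell $(j,g)$, write $w=1/n_j$ and make $k$ sweeps. Sweep $i$ presents $(j,v_{<j},g,p)$ for the winners $p$ of the nodes at height $i-1$, from left to right. These form $K^{k-i}$ blocks of $K$ contexts, and each block contains one winner of height $i$.

Let $\eta_i=\alpha wK^{i-k}$. The adversary chooses $z_t$ so that
$$y_t^\star=\begin{cases}w&\text{if the cell is active and $p$ is its champion},\\\eta_i&\text{otherwise, if $p$ wins its block},\\0&\text{otherwise.}\end{cases}$$
This takes at most $2q\sum_jn_j\le k^{15k}$ rounds. The remaining rounds are uncorrupted.

A sweep uses corruption at most $\alpha w$, plus at most $w$ if its cell is deleted. At most $2\alpha n_j$ cells of stage $j$ are deleted, so in every outcome
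$$C\le3\alpha k^2=3/k.$$

The values $y^\star_t$ do not depend on the deletions. Hence everything the learner sees before a cell is independent of that cell's tournament and activity.

*The loss in one cell.* Fix the learner's randomness and all earlier cells. For each tournament, compare the active run with the inactive run. Call a query in sweep $i$ *high* if it exceeds $\eta_i$. Call it *wasted* if it is high and $y_t^\star=0$.

Let $u_i$ be the expected number of wasted queries in sweep $i$ of the inactive run, divided by the number of blocks. Put $U=\sum_iu_i$. The expected loss of the inactive run is at least
$$\sum_i\eta_iK^{k-i}u_i=\alpha wU.\tag{3}$$

Consider one block of sweep $i$ in the inactive run. Condition on the picks below height $i$ and on the picks of the earlier blocks. Let $Q$ be the set of slots where the learner would query high if all earlier slots of the block had target $0$. The winner's slot is uniform and independent of $Q$.

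If the winner receives a high query, its slot belongs to $Q$. Either this slot is among the first $k^4$ elements of $Q$, which has probability at most $k^4/K=1/(2k)$, or at least $k^4$ queries were wasted in the block. By Markov's inequality, the probability that the winner receives a high query, averaged over blocks, is at most
$$\frac1{2k}+\frac{u_i}{k^4}.\tag{4}$$

The champion's block is uniform and is determined by the picks above height $i$. These picks are independent of the inactive run through sweep $i$. So (4) also bounds the probability that the champion receives a high query in sweep $i$. With probability at least $1/2-U/k^4$, it never receives one.

On that event, the active run has the same queries and feedback as the inactive run. Indeed, their targets differ only at the champion, where a query of at most $\eta_i$ is answered $+1$ in both. The active run then loses at least $w-\eta_i\ge w/2$ in each sweep. Combining this with (3), the expected loss in the cell is at least
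$$\frac12\cdot\frac{wU}{k^3}+\frac12\cdot\frac{kw}2\Big(\frac12-\frac U{k^4}\Big)\ge\frac{kw}8.$$

Summing over cells and stages gives $\mathbb E[\mathsf{Regret}]\ge k^2/8$. By averaging, some fixed outcome of the tournaments and activities achieves this bound. That outcome defines an oblivious adversary. ∎

## 6 Discussion

Bounded regret in noiseless contextual search does not imply bounded regret under corruptions, however small the budget. The worst-case price of a guarantee linear in $C$ is a factor $\Theta(\log^2T)$ for deterministic learners and against strong adversaries. A multiscale version of the window median attains it. Our algorithm is information-theoretic, and we make no claim about its running time.

Three questions remain open.

1. For randomized learners against oblivious adversaries, our bounds differ by a factor $(\log\log T)^2$. What is the exact rate?
2. Our hard class is built for the purpose and is not convex. Is robustness free, up to constants, for every convex class?
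3. Our adversaries corrupt many rounds by small amounts. Does a gap persist when $C$ counts corrupted rounds?

## Appendix

**Proof of Lemma 4.2.** Let $E_k$ be constant. Fix $j<k$, write $n=n_j$, and let $r_0=\lceil\log_2k\rceil$. For each $1\le r\le\min\{r_0,k-j\}$, let $W_r$ be the set of suffixes $v_{\ge j+r}$. Then
$$\log_2|W_r|\le4k\cdot2n_{j+r}=8kn\,64^{-r}.$$
Set $m_r=n2^{-r}$, which is an integer, and $b_r=r+2+\lceil16k\,32^{-r}\rceil$.

Assign to each element of $W_r$ an independent uniform word of length $n$ over $\{0,1\}^{b_r}$. The probability that some two words agree in at least $m_r$ coordinates is at most
$$|W_r|^2\binom n{m_r}2^{-b_rm_r}\le\big(2^{16k\,32^{-r}}\cdot e\,2^r\cdot2^{-b_r}\big)^{m_r}<1.$$
Fix an assignment with no such pair.

Define $E_j$ by concatenating these codes in each coordinate. For large $k$, this uses
$$\sum_rb_r\le16k/31+O(\log^2k)\le k$$
bits per coordinate, and we pad with zeros.

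Suppose that $v_{\ge J}\ne v'_{\ge J}$, and let $r=\min\{J-j,r_0\}$. Then $v_{\ge j+r}\ne v'_{\ge j+r}$. The two words therefore agree in fewer than $n2^{-r}\le(2^{j-J}+1/k)\,n$ coordinates. ∎

**Proof of Lemma 5.2.** Write $n=n_j$, and let $W$ be the set of suffixes $v_{>j}$, which is a singleton if $j=k$. By (2),
$$\log_2|W|\le k^{-7}n\le\alpha^2n/2.$$
Put each cell in each set independently with probability $\alpha$. By the Chernoff bound, some set has size above $2\alpha n$ with probability at most $|W|e^{-\alpha n/3}<1/2$.

A fixed set of $\alpha n$ cells avoids the sets of $\ell$ fixed distinct suffixes with probability $(1-\alpha)^{\alpha n\ell}\le e^{-4n}$. There are at most $2^n|W|^\ell\le8^n$ such choices, and $(8e^{-4})^n<1/2$. Both required properties therefore hold together with positive probability. ∎
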